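# The Complexity of Planning with Value Decompositions in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition is the standard response to the exponentially large action set of a cooperative team. The optimal action-value function is modeled as a sum of local utilities, and each agent maximizes its own utility. We determine what this structure provides when local observations are finite. Polynomially many queries suffice, but a polynomial-time planner exists if and only if NP = RP. Under the Gap Exponential Time Hypothesis, planning for $m$ agents takes time $2^{\Omega(m)}$. This holds with two actions per agent, a constant discount factor, constant accuracy, known transitions and a generative model. The same construction gives an $\exp(\Omega(\min\{d,\sqrt H\}))$ time lower bound for a single agent with linear $Q^*$ and $V^*$, which matches the known upper bound up to logarithmic factors in the exponent. We also treat two neighboring models. Additivity for all decentralized policies allows polynomial-time learning without a simulator, while monotonic mixing of the utilities requires exponentially many queries.

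## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, $m$ agents act in a common environment and share one reward. The number of joint actions is exponential in $m$, so even choosing a greedy action requires structure. Value-decomposition networks (VDN; Sunehag et al., 2018) supply this structure through the model

$$Q^*(s,a)=\sum_{i=1}^m q_i\big(o_i(s),a^{(i)}\big), \tag{1}$$

where $o_i(s)$ is the local observation of agent $i$. QMIX (Rashid et al., 2018) replaces the sum by a state-dependent monotonic function. In both models the agents can act optimally without communicating.

Tkachuk et al. (2023) gave a theoretical basis for this approach. With local access to a simulator and additive features, their planners use queries and computation polynomial in $m$. Their guarantee requires the action-value function of *every* policy to be additive. This is much stronger than (1), and it can fail even when the agents do not interact (Example 1).

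We ask whether (1) alone is enough. The known lower bounds for linear $Q^*$ do not answer this question, because in those constructions the loss from an action depends on the global state. Under (1), the loss from a wrong action is one entry of a small table. It does not depend on what the other agents see or do, and an optimal policy is a list of $m$ lookup tables.

| Functions that decompose | Form | Queries | Computation | Reference |
|---|---|---|---|---|
| $Q_\pi$, all policies | additive | poly (local) | poly | Tkachuk et al. (2023) |
| $Q_\pi$, decentralized policies | additive | poly (episodic) | poly | Theorem 5 |
| $Q^*$ only | additive | poly (episodic) | $2^{\Omega(m)}$ (generative) | Theorems 2 and 3 |
| $Q^*$ only | monotonic | $2^{\Omega(m)}$ (generative) | $2^{\Omega(m)}$ | Theorem 6 |

*Table 1: Complexity with $m$ agents and finite local observation sets. The access model is in parentheses. The lower bound in the third row assumes Gap-ETH. The last row is unconditional.*

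**Contributions.** Our main result is that (1) does not remove the exponential dependence of the computation on $m$ (Theorem 2). The hard instances have $2^{O(m)}$ states and joint actions. On these instances, no planner is more than polynomially faster than one that ignores the decomposition. The main tool is a system of two-action tests with which an environment keeps an unpaid reward bounded forever, without knowing its amount.

The same tests close the gap between the upper and lower bounds of Kane et al. (2023) for linear $Q^*$ and $V^*$ (Theorem 4). We then show that additivity for decentralized policies restores polynomial time (Theorem 5). Finally, an arbitrarily small constant amount of state-dependent mixing makes the query complexity exponential (Theorem 6). Table 1 collects the multi-agent results.

## 2 RELATED WORK

When all policies have linear action-value functions, efficient planning is possible with a generative model (Lattimore et al., 2020) and with local access (Yin et al., 2022). Tkachuk et al. (2023) extended the latter result to combinatorial action sets. Without a simulator, Weisz et al. (2023) obtained polynomial sample complexity, and Ke et al. (2026) obtained polynomial time for deterministic dynamics. Fan (2026) gave an algorithm for linear Bellman completeness whose running time is polynomial in the number of actions. All of these assumptions constrain many functions besides $Q^*$.

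Linearity of $Q^*$ alone can require exponentially many queries (Weisz et al., 2021, 2022). If $V^*$ is also linear, polynomially many episodes suffice (Du et al., 2021), and this covers (1). The closest work to ours concerns computation in that setting. Kane et al. (2022) ruled out polynomial time unless NP = RP. For three actions and deterministic transitions, Kane et al. (2023) proved a lower bound of $\exp(\tilde\Omega(\min\{d^{1/4},H^{1/4}\}))$ under randomized ETH, against an upper bound of $\exp(\tilde O(\min\{d,\sqrt H\}))$. They also nearly match the dependence on $H$ when $d$ is superpolynomial in $H$.

We take from these two papers the plan of simulating an MDP whose values depend on an unknown satisfying assignment. Their value functions are polynomials in that assignment and do not have the form (1). Our construction combines the steering argument of Blackwell (1956), local consistency equations (Sherali and Adams, 1990) and expander codes (Tanner, 1981; Sipser and Spielman, 1996). Our use of expansion is related to the analysis of linear-programming decoding by Feldman et al. (2007).

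For value decomposition itself, Wang et al. (2021) showed that additive fitted Q-iteration can diverge. Dou et al. (2022) proved convergence when the game has additional decomposable structure. These results concern particular algorithms. For one agent, (1) is a state aggregation that preserves $Q^*$, and optimistic Q-learning is efficient (Dong et al., 2019). Applied to the joint observation, that method takes time exponential in $m$.

## 3 PRELIMINARIES

An MDP is a tuple $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with a countable state space, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The initial state is $\rho$, and we write $h=1/(1-\gamma)$. For a possibly non-stationary policy $\pi$, let $V_\pi(s)$ be its expected discounted return from $s$, and let
$$Q_\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(s,a)}V_\pi(s').$$
The optimal functions are $V^*$ and $Q^*$. Unmarked norms are Euclidean.

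The joint action set is $\mathcal A=\mathcal A^{(1)}\times\dots\times\mathcal A^{(m)}$. Agent $i$ has a known observation map $o_i:\mathcal S\to\mathcal O^{(i)}$ with finite range. A function on $\mathcal S\times\mathcal A$ is *additive* if it has the form of the right-hand side of (1). Such a function has $d=\sum_i|\mathcal O^{(i)}||\mathcal A^{(i)}|$ parameters.

**Assumption 1 (Additive $Q^*$).** The function $Q^*$ is additive.

A *decentralized rule* consists of one map $\mathcal O^{(i)}\to\mathcal A^{(i)}$ for each agent. A *decentralized policy* is a sequence of such rules, one for each time step.

**Example 1 (Product MDPs).** Suppose each agent controls and observes its own finite MDP, and the team receives the average of the rewards. Then $Q^*$ is additive, and so is $Q_\pi$ for every decentralized $\pi$. This can fail for other policies. Take two agents with binary actions, let each local state be the agent's previous action, and let $r(s,a)=a^{(1)}/2$. The policy that plays $(s^{(1)}s^{(2)},0)$ has
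$$Q_\pi(s,a)=\big(a^{(1)}+\gamma a^{(1)}a^{(2)}\big)/2,$$
which is not additive.

Our upper bounds use *episodic access*, in which the learner can only continue its trajectory or restart at $\rho$. Our lower bounds allow a *generative model*, which answers queries at any state and action. Local access lies between the two.

A policy is $\kappa$-optimal if $V^*(\rho)-V_\pi(\rho)\le\kappa$. For the lower bounds we ask for less. A planner is *$\kappa$-sound* if, with probability at least $1/2$, it outputs an action $a$ with $V^*(\rho)-Q^*(\rho,a)\le\kappa$. By Markov's inequality, a planner that finds a $\kappa/4$-optimal policy with probability $2/3$ becomes $\kappa$-sound by sampling that policy's first action.

Let $F$ be a CNF formula with $N$ clauses and $n\le 3N$ variables. Each clause has three distinct variables, and each variable occurs in at most $B$ clauses. An assignment is *good* if it satisfies more than $(1-\varepsilon)N$ clauses. The problem Gap-3SAT$(B,\varepsilon)$ is to distinguish satisfiable formulas from formulas with no good assignment. For suitable constants $B$ and $\varepsilon\in(0,1)$, the following hold.

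1. The problem is NP-hard (Arora et al., 1998).
2. Under randomized ETH, it requires time $2^{N/\mathrm{polylog}N}$ (Impagliazzo et al., 2001; Dinur, 2007).
3. Under randomized Gap-ETH, it requires time $2^{\Omega(N)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

In each case, bounded occurrence follows from the linear-size reduction of Papadimitriou and Yannakakis (1991). We fix $B$ and $\varepsilon$, allow constants to depend on them, and assume that $N$ is large.

## 4 PLANNING WITH AN ADDITIVE $Q^*$

We encode a satisfying assignment as a vector $y\in\{0,1\}^D$. A state is a vector $z$, and its optimal value is an affine function of $\langle z,y\rangle$. The reduction has to simulate this MDP without knowing $y$. It does know some linear equations that $y$ satisfies, so it can pay out the part of $\langle z,y\rangle$ that these equations determine. The remainder is carried to the next state, where discounting multiplies it by $1/\gamma$.

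The difficulty is to keep the remainder bounded. Suppose two coordinates of $y$ cannot both equal one. An agent is asked to choose one of them, and $z$ is decreased in the chosen coordinate. An agent who knows $y$ can always choose without loss. If the remainder is positive in both coordinates, however, either choice makes it shorter. We arrange that many such pairs are available unless the remainder itself exposes a good assignment.

### 4.1 Pairwise Tests

The coordinates of $\mathbb R^D$ will be partitioned into *blocks*. For a vector $u$ and a block $J$, let $\lambda_J(u)$ be the positive part of the second largest entry of $u$ in $J$. It is zero if the block has one coordinate. Define
$$\Lambda(u)=\Big(\sum_J\lambda_J(u)^2\Big)^{1/2}.$$

**Proposition 1 (Pairwise Tests).** *There are constants $L$ and $c\in(0,1)\cap\mathbb Q$ and a polynomial-time procedure with the following property. Given $F$, it either correctly reports that $F$ is unsatisfiable, or it outputs*

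- *a set of $D$ coordinates, with $N\le D=O(N)$, partitioned into blocks of size at most $L$;*
- *a subspace $U\subseteq\mathbb R^D$, its rational orthogonal projection $\Pi$, and a rational vector $y^0$.*

*Each variable $j$ has its own block with two coordinates $(j,0)$ and $(j,1)$. Moreover:*

*(i) For every satisfying assignment $x^*$ there is $y\in\{0,1\}^D$ with exactly one nonzero entry per block, such that $y(j,x^*_j)=1$ for all $j$ and $(I-\Pi)y=y^0$.*

*(ii) From any rational $u\in U$ with $\Lambda(u)<c\|u\|$, a good assignment can be computed in polynomial time.*

The proof is in Appendices A and B. We call $u\in U$ *revealing* if $\Lambda(u)<c\|u\|$. The zero vector is not revealing.

Let $u\in U$ be non-revealing. In each block with $\lambda_J(u)>0$, let $e_J$ be the unit vector of either of the two largest coordinates of $u$. Since $\langle u,e_J\rangle\ge\lambda_J(u)$, every such choice satisfies

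$$\Big\|u-\sum_J\lambda_J(u)e_J\Big\|^2\le\|u\|^2-\Lambda(u)^2\le(1-c^2/2)^2\|u\|^2. \tag{2}$$

### 4.2 The Hard MDP

Suppose that $F$ has a satisfying assignment $x^*$, and let $y$ be as in Proposition 1. Set
$$R=\lceil 8\sqrt D/c^2\rceil,\qquad \sigma=\frac1{2R^2},\qquad \gamma_0=1-\frac{c^2}4 .$$
The states are $\rho$ and the vectors $z\in\mathbb Z^D$ with $\|z\|\le R$. At $\rho$ we use the convention $z=0$. There are two kinds of agents.

- Each coordinate has an *observer*, who sees that coordinate of $z$. Its two actions have no effect.
- Each pair of coordinates within a block has a *tester*, who sees an integer *stake*. Its action selects one of the two coordinates.

The stakes are functions of the state. At $\rho$, the tester of each variable's block has stake 1. At a state $z$ for which $u=\Pi z$ is not revealing, the tester of the two largest coordinates of $u$ in block $J$ has stake $\lfloor\lambda_J(u)\rfloor$. Ties are broken by a fixed rule. All other stakes are zero.

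Let $\xi(s,a)\in\mathbb Z^D$ be the sum over testers of the stake times the unit vector of the selected coordinate. Algorithm 1 defines the rewards and transitions. The operation Round moves each coordinate randomly to its floor or ceiling while preserving its mean.

> **Algorithm 1** Step
> 1. **Input:** state $s$ with vector $z$, joint action $a$
> 2. $u\gets\Pi z$
> 3. **if** $u$ is revealing, **return** reward $\tfrac12+\sigma\langle z,y\rangle$ and next state $0$
> 4. **return** reward $\tfrac12+\sigma\langle z,y^0\rangle$ and next state $\mathrm{Round}\big((u-\xi(s,a))/\gamma\big)$

Only the reward in line 3 uses $y$. We show in Appendix C.1 that for $\gamma\ge\gamma_0$,

$$Q^*(s,a)=\frac h2+\sigma\langle z-\xi(s,a),\,y\rangle . \tag{3}$$

This function is additive.

### 4.3 Theoretical Guarantees

**Theorem 2 (Computational Lower Bound).** *There are constants $\gamma_0<1$, $\kappa_0>0$ and $C$ such that the following holds for every fixed rational $\gamma\in[\gamma_0,1)$. Consider MDPs that satisfy Assumption 1 and have $m$ agents, two actions and $O(\sqrt m)$ observations per agent, $2^{O(m)}$ states and deterministic rewards. Suppose a planner is $\kappa_0$-sound on these MDPs and runs in time $T(m)$. It may use a generative model and a description of the transition kernel.*

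*Then Gap-3SAT$(B,\varepsilon)$ has a randomized algorithm with one-sided error and running time $T(CN)\,\mathrm{poly}(N)$. Consequently, $T$ is not polynomial unless NP = RP. The planner needs time $2^{m/\mathrm{polylog}\,m}$ under randomized ETH, and time $2^{\Omega(m)}$ under randomized Gap-ETH.*

Tabular methods solve these MDPs in time $2^{O(m)}$, so the last bound is tight up to the constant in the exponent. With one-bit observations it becomes $2^{\Omega(m/\log m)}$.

The instances also fit the feature model of Tkachuk et al. (2023). The features $\phi(s,a)=\frac12\big(1,(z-\xi(s,a))/(2R)\big)$ are additive, have dimension $O(m)$ and have norm at most one. They represent $Q^*$ with a weight vector of norm at most $h+1$. Thus replacing "all policies" by "the optimal policy" in their assumption changes the running time from polynomial to exponential.

The obstacle is purely computational. The next result specializes the optimistic elimination method of Jiang et al. (2017) and Du et al. (2021). We include it to identify the computation that the method requires.

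**Theorem 3 (Query Upper Bound).** *Suppose Assumption 1 holds, and let $\kappa,\delta\in(0,1)$. With episodic access, a $\kappa$-optimal decentralized policy can be found with probability at least $1-\delta$ using $\mathrm{poly}(d,h,1/\kappa,\log(1/\delta))$ queries. The computation is polynomial apart from solving polynomially many mixed-integer linear programs.*

Together, Theorems 2 and 3 show that Assumption 1 admits a randomized polynomial-time planner if and only if NP = RP.

### 4.4 A Single Agent with Linear $Q^*$ and $V^*$

The tests can also be presented one at a time to a single agent. In this subsection, $H$ is a finite horizon and $d$ is the feature dimension.

**Theorem 4 (Linear $Q^*$ and $V^*$).** *Consider undiscounted MDPs with two actions, deterministic transitions and one Bernoulli reward at the final step. Suppose $Q^*$ and $V^*$ are linear in given features, with feature and weight norms bounded by a constant. Let an algorithm use a generative model to output a $\kappa_0$-optimal action sequence with probability at least $1/2$.*

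*Under randomized Gap-ETH, the algorithm needs time $\exp(\Omega(\min\{d,\sqrt H\}))$, already on instances with $H=\Theta(d^2)$. Under randomized ETH, the same holds with $\tilde\Omega$ in place of $\Omega$.*

For sufficiently small constant accuracy, this raises the exponent of Kane et al. (2023) from $\min\{d^{1/4},H^{1/4}\}$ to that of their upper bound, up to logarithmic factors. The proofs of Theorems 2–4 are in Appendix C.

## 5 OTHER VALUE DECOMPOSITIONS

### 5.1 Decentralized Policies

The next assumption lies between Assumption 1 and additivity for all policies. It holds in every product MDP.

**Assumption 2 (Decentralized additivity).** The function $Q_\pi$ is additive for every decentralized policy $\pi$.

Fix a default action $\bar a$, a time limit $T$ and a threshold $p$. Our learner keeps a set $\mathcal K$ of triples $(t,i,o)$ with $0\le t<T$. For each triple it stores a policy under which $o_i(s_t)=o$ with probability at least $p$. Let $\mathcal P_{\mathcal K}$ be the set of decentralized policies that use the default action at all triples outside $\mathcal K$, including all times $t\ge T$.

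The subroutine Optimize is a version of policy search by dynamic programming (Bagnell et al., 2003). Its objective is either the discounted return or the indicator of an event $o_i(s_t)=o$. It builds a policy in $\mathcal P_{\mathcal K}$ backwards in time. For each $(k,j,o')\in\mathcal K$ and each action $b$ of agent $j$, it runs the stored policy up to time $k$ and keeps the episodes with $o_j(s_k)=o'$. In these episodes it plays $(b,\bar a^{(-j)})$ and then follows the rules already chosen. It selects the $b$ with the largest average objective from time $k$ onwards.

> **Algorithm 2** Decentralized Policy Search
> 1. $\mathcal K\gets\emptyset$
> 2. **for** each triple $(t,i,o)\notin\mathcal K$ with $t<T$:
> 3. $\quad\pi\gets\mathrm{Optimize}(\mathbb 1\{o_i(s_t)=o\},\mathcal K)$
> 4. $\quad$estimate $\Pr_\pi(o_i(s_t)=o)$ to within $p$
> 5. $\quad$**if** the estimate is at least $2p$, add the triple to $\mathcal K$, store $\pi$, and restart from line 2
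> 6. **return** $\mathrm{Optimize}(\text{return},\mathcal K)$

**Theorem 5 (Decentralized Policy Search).** *Suppose Assumption 2 holds, and let $\kappa,\delta\in(0,1)$. With episodic access and the parameters in Appendix C.4, Algorithm 2 returns a $\kappa$-optimal policy with probability at least $1-\delta$. Its queries and computation are bounded by $\mathrm{poly}(d,h,1/\kappa,\log(1/\delta))$.*

Unlike the result of Tkachuk et al. (2023), this needs no simulator and places no condition on centralized policies. On the other hand, it is restricted to finite local observations. The proof adapts an idea of Weisz et al. (2023): the probability of reaching a place where actions matter is a rescaled difference of two action-value functions.

### 5.2 Monotonic Mixing

We now weaken Assumption 1 in the direction of QMIX.

**Assumption 3 (Monotonic $Q^*$).** For some $\tau\in(0,1]$,
$$Q^*(s,a)=f_s\big(q_1(o_1(s),a^{(1)}),\dots,q_m(o_m(s),a^{(m)})\big),$$
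where the unknown functions $f_s$ have all partial derivatives in $[1-\tau,1+\tau]$.

**Theorem 6 (Query Lower Bound).** *For every $\gamma\in(0,1)$ and $\tau\in(0,1]$, any planner that is $1/8$-sound under Assumption 3 needs at least $\frac14\exp(\gamma^2\tau^2m/8)-1$ queries to a generative model in the worst case. This holds with two actions and one observation per agent, affine mixing functions and known deterministic transitions.*

As in the lower bounds of Weisz et al. (2021, 2022), rewards are uninformative unless an action is correlated with a hidden optimal action. Here the mixing weight of the next state absorbs the information that the reward would otherwise carry.

## 6 CONCLUSION

An additive optimal action-value function makes cooperative planning statistically easy, but leaves it exponentially hard computationally under standard hypotheses. An efficient value-decomposition method must therefore rely on more than its ability to represent $Q^*$. Additivity for decentralized policies is one sufficient condition.

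In our reduction, $\gamma_0$ is close to one and $\kappa_0$ is small. We do not know whether Theorem 2 holds for every positive discount factor. It would also be useful to find conditions on the dynamics, weaker than Assumption 2, under which an additive $Q^*$ can be found efficiently.

## A CONSTRUCTION OF THE BLOCKS

This appendix defines the objects in Proposition 1 and proves part (i).

**The graph.** Let $\zeta=\sqrt\varepsilon/32$. Choose a multiple of four $\Delta\ge12$ with $(2\sqrt{\Delta-1}+1)/\Delta\le\zeta$. For all large $N$, a $\Delta$-regular graph on $[N]$ whose nontrivial eigenvalues are at most $2\sqrt{\Delta-1}+1$ in absolute value can be constructed in polynomial time (Alon, 2021).

We identify its vertices with the clauses of $F$. Let $E$ be its edge set, $E_v$ the set of edges at $v$, and $A$ its adjacency matrix divided by $\Delta$. For $x\in\mathbb R^N$ with mean $\bar x$,

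$$\|Ax-\bar x\mathbf 1\|\le\zeta\|x\|. \tag{4}$$

**The code.** Fix a prime field $\mathbb F$ with at least $\Delta$ elements. Fix a Reed–Solomon code over $\mathbb F$ with length $\Delta$ and dimension $3\Delta/4$. Distinct codewords differ in more than $\Delta/4$ positions.

Let $\mathcal T\subseteq\mathbb F^E$ consist of the words whose restriction to every $E_v$, in a fixed order, is a codeword. Counting equations gives
$$\dim\mathcal T\ge N\Delta/2-N\Delta/4\ge3N\ge n.$$
Gaussian elimination therefore finds $n$ edges on which $\mathcal T$ projects onto $\mathbb F^n$. We identify these edges with the variables of $F$. Every assignment then extends to a word of $\mathcal T$.

**The blocks.** Let $W_v$ consist of the three variables of clause $v$ together with all edges in $\bigcup_{v'\sim v}E_{v'}$. The blocks are indexed by the following subsets of $E$, with repetitions allowed:

- $\{e\}$ for each edge $e$;
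- $E_v$ and $W_v$ for each vertex $v$;
- $W_v\cup W_{v'}$ for each pair of distinct clauses that share a variable. We call these *pair blocks*.

For such a set $J$, let $\Omega_J$ contain the patterns $\alpha\in\mathbb F^J$ that meet three conditions:

- every variable in $J$ has value 0 or 1;
- every clause whose variables lie in $J$ is satisfied;
- $\alpha|_{E_v}$ is a codeword whenever $E_v\subseteq J$.

If $J'\subseteq J$, restriction maps $\Omega_J$ into $\Omega_{J'}$. Block $J$ has one coordinate $u_J(\alpha)$ for each $\alpha\in\Omega_J$. For a variable $j$ we have $\Omega_{\{j\}}=\{0,1\}$.

The graph has bounded degree and each variable occurs in at most $B$ clauses. Hence one constant $L\ge\Delta$ bounds $|J|$, $|\Omega_J|$ and the number of blocks containing any given edge. If some $\Omega_J$ is empty, the procedure reports that $F$ is unsatisfiable. Otherwise $N\le D=O(N)$.

**The subspace.** Consider the equations

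$$\sum_{\alpha\in\Omega_J}u_J(\alpha)=1,\qquad u_{J'}(\beta)=\sum_{\alpha\in\Omega_J:\ \alpha|_{J'}=\beta}u_J(\alpha), \tag{5}$$

for all blocks $J'\subseteq J$ and all $\beta\in\Omega_{J'}$. If they have no solution, the procedure reports that $F$ is unsatisfiable. Otherwise, let $U$ be the solution space of the homogeneous system, and let $y^0$ be the solution of (5) with least norm. Both $\Pi$ and $y^0$ are computed by rational linear algebra.

**Proof of Proposition 1(i).** Extend $x^*$ to a word $w\in\mathcal T$. Then $w|_J\in\Omega_J$ for every $J$, and $y_J(\alpha)=\mathbb 1\{\alpha=w|_J\}$ solves (5). In particular, the procedure does not reject a satisfiable formula. Any two solutions of (5) differ by an element of $U$, so $(I-\Pi)y=y^0$. ∎

## B DECODING A REVEALING VECTOR

Fix $u\in U$ and abbreviate $\lambda_J=\lambda_J(u)$ and $\Lambda=\Lambda(u)$. Let $\alpha_J$ be a pattern that maximizes $u_J$, and let $f_J=u_J(\alpha_J)$. The entries of each block sum to zero, so $f_J\ge0$.

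**Lemma 7 (Local Inequalities).**

*(a) If $J'\subseteq J$, then $f_{J'}\le f_J+L\lambda_J$ and $f_{J'}\le Lf_J$. If in addition $f_{J'}>L\lambda_J$, then $\alpha_{J'}=\alpha_J|_{J'}$.*

*(b) If distinct patterns in $\Omega_J$ differ in at least $k$ positions, then*
$$k f_J\le\sum_{e\in J}f_{\{e\}}+|J|L\lambda_J .$$

*Proof.* Each $u_{J'}(\beta)$ is a sum of at most $L$ entries of $u_J$. All entries of $u_J$ are at most $f_J$, and all except the one at $\alpha_J$ are at most $\lambda_J$. That entry appears in the sum only when $\beta=\alpha_J|_{J'}$. This proves (a).

For (b), the homogeneous equations give
$$\sum_{e\in J}f_{\{e\}}\ \ge\ \sum_{e\in J}u_{\{e\}}(\alpha_J(e))\ =\ -\sum_{\alpha\in\Omega_J}\mathrm{dist}(\alpha,\alpha_J)\,u_J(\alpha),$$
where dist is Hamming distance. The negative entries have total absolute value at least $f_J$, and they lie at distance at least $k$ from $\alpha_J$. The positive entries other than the one at $\alpha_J$ sum to at most $L\lambda_J$, and they lie at distance at most $|J|$. ∎

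**Proof of Proposition 1(ii).** Choose a rational $c$ with $0<c\le\sqrt\varepsilon/(256L^6)$, and suppose that $\Lambda<c\|u\|$. Define nonnegative vectors $x,\ell\in\mathbb R^N$ by $x_v=f_{E_v}$ and $\ell_v=L\lambda_{E_v}$. Let $t=\|x\|/\sqrt N$.

*Step 1: $x$ carries a constant fraction of the norm of $u$.* Since each block sums to zero, $\|u_J\|\le\|u_J\|_1\le2Lf_J$. Lemma 7(b) with $k=1$ gives
$$f_J\le\sum_{e\in J}f_{\{e\}}+L^2\lambda_J.$$
Lemma 7(a) gives $f_{\{e\}}\le Lx_v$ for an endpoint $v$ of $e$. Hence the vector $(f_{\{e\}})_e$ has norm at most $L\sqrt\Delta\|x\|\le L^2\|x\|$.

The incidence matrix between blocks and edges has row and column sums at most $L$, so its operator norm is at most $L$. Combining these bounds,
$$\|u\|\le2L^4(\|x\|+\Lambda).$$
Since $2L^4c\le1/2$, we obtain $\|u\|\le4L^4\|x\|$. Therefore $t>0$ and

$$\Lambda\le\frac{\sqrt\varepsilon}{64L^2}\|x\|. \tag{6}$$

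*Step 2: $x$ has a large mean.* Apply Lemma 7(b) to $E_v$ with $k=\Delta/4$. Then apply Lemma 7(a) at the other endpoint of each edge. This gives
$$\frac\Delta4x_v\le\sum_{v'\sim v}(x_{v'}+\ell_{v'})+\Delta\ell_v .$$
Thus $0\le x\le4Ax+4A\ell+4\ell$ entrywise. By (4) and (6),
$$\|x\|\le4\sqrt N\bar x+4\zeta\|x\|+8L\Lambda\le4\sqrt N\bar x+\tfrac14\|x\|.$$
It follows that $\bar x\ge t/8$.

*Step 3: the maximizing patterns of most clauses agree.* Discard each clause $v$ with $(Ax)_v<t/16$. By (4) and Step 2, at most $256\zeta^2N=\varepsilon N/4$ clauses are discarded. Every other $v$ has a neighbor $v'$ with $x_{v'}\ge t/16$. Since $E_{v'}\subseteq W_v$, Lemma 7(a) gives
$$f_{W_v}\ge t/(16L).$$

Next, discard both clauses of each pair block $J$ with $L\lambda_J\ge t/(16L)$. By (6), the number of such blocks is at most $256L^4\Lambda^2/t^2\le\varepsilon N/16$. In total, at most $3\varepsilon N/8$ clauses have been discarded.

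Let two remaining clauses $v,v'$ share a variable, and let $J=W_v\cup W_{v'}$ be their pair block. Both $f_{W_v}$ and $f_{W_{v'}}$ exceed $L\lambda_J$. By Lemma 7(a), both $\alpha_{W_v}$ and $\alpha_{W_{v'}}$ are restrictions of $\alpha_J$, so they agree on their shared variables.

For each remaining clause $v$, give its variables their values in $\alpha_{W_v}$. Set all other variables to zero. This assignment is well defined, and it satisfies every remaining clause by the definition of $\Omega_{W_v}$. It is therefore good. All steps take polynomial time, since comparisons with $t$ can be made after squaring. ∎

## C PROOFS OF THEOREMS

### C.1 Proof of Theorem 2

**The MDP is well defined.** We have $\|y^0\|\le\|y\|\le\sqrt D\le R$ and $\|z\|\le R$, so all rewards lie in $[0,1]$.

Consider a state $z$ for which $u$ is not revealing. Rounding the stakes down changes the vector in (2) by at most $\sqrt D$ in norm. Hence, for every joint action,
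$$\|u-\xi(s,a)\|\le(1-c^2/2)R+\sqrt D.$$
This also holds at $\rho$, where $u=0$ and $\|\xi\|=\sqrt n\le\sqrt D$. The operation Round adds at most $\sqrt D$ to the norm. The next vector $z'$ therefore satisfies
$$\gamma\|z'\|\le(1-c^2/2)R+2\sqrt D\le(1-c^2/4)R\le\gamma R,$$
so it is a state.

There are $\Theta(N)$ agents. We add agents with constant observations and no effect until $m=CN$. Stakes are at most $R$, so each agent has $O(\sqrt m)$ observations. The unit cubes centered at the vectors $z$ lie in a ball of radius $R+\sqrt D=O(\sqrt D)$. Its volume is $2^{O(D)}$, so there are $2^{O(m)}$ states.

**The optimal value functions.** Let $V(s)=h/2+\sigma\langle z,y\rangle$, and let $Q(s,a)$ be the right-hand side of (3). Every tester contributes a nonnegative amount to $\langle\xi,y\rangle$. Every tester also has an action that contributes zero, because $y$ has only one nonzero entry in each block. Thus $\max_aQ(s,a)=V(s)$.

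If $u$ is not revealing, then $\langle z,y^0\rangle=\langle z-u,y\rangle$. Since Round preserves means,
$$r(s,a)+\gamma\,\mathbb EV(s')=\frac12+\sigma\langle z-u,y\rangle+\frac{\gamma h}2+\sigma\langle u-\xi,y\rangle=Q(s,a).$$
If $u$ is revealing, then $\xi=0$ and $s'=0$, and the same identity holds. So $V$ solves the Bellman optimality equation, which proves (3).

The function (3) is additive. The observer of coordinate $k$ has utility $\sigma z_ky_k$. A tester has utility $-\sigma$ times its stake times the entry of $y$ that it selects. The constant $h/2$ is assigned to any one agent.

**A near-optimal action gives a good assignment.** At $\rho$, suppose the tester of variable $j$ selects the coordinate $(j,\beta_j)$. Put $\hat x_j=1-\beta_j$. By (3),
$$V^*(\rho)-Q^*(\rho,a)=\sigma\,\mathrm{dist}(\hat x,x^*).$$
Since $1/\sigma=O(N)$, we can choose a constant $\kappa_0>0$ with $B\kappa_0/\sigma<\varepsilon N$. If the left-hand side is at most $\kappa_0$, then $\hat x$ violates fewer than $\varepsilon N$ clauses.

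**The reduction.** Given $F$, run the procedure of Proposition 1, and reject if it reports that $F$ is unsatisfiable. Otherwise run the planner for at most $T(m)$ steps. The states, observations and transition kernel depend only on $F$ and $\gamma$.

When the planner queries a state whose $u$ is not revealing, answer by line 4 of Algorithm 1. When it queries a state whose $u$ is revealing, stop and decode an assignment by Proposition 1(ii). If it outputs an action, form $\hat x$. Accept only if the assignment obtained is good.

A formula with no good assignment is never accepted. If $F$ is satisfiable, the simulation agrees with the MDP above until the first revealing query. The reduction therefore accepts whenever the coupled run on the true MDP succeeds, which has probability at least $1/2$. Each query takes polynomial time. The rational rounding probabilities can be sampled with negligible total error.

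**One-bit observations.** Each utility is affine in an integer observation with $O(\log N)$ binary digits. Replace each agent by one agent per digit, using the digits of $z_k+R$ for observers. A stake may now be split between its two coordinates. The resulting $\xi$ is a convex combination of the original possibilities, so the norm bound still holds. The rest of the proof is unchanged, with $m=O(N\log N)$. ∎

### C.2 Proof of Theorem 3

For each observation $o$ that occurs at some state, let
$$g^*(i,o,b)=\max_{b'}q_i(o,b')-q_i(o,b).$$
Set $g^*(i,o,b)=0$ for all other observations. Then
$$V^*(s)-Q^*(s,a)=\sum_i g^*\big(i,o_i(s),a^{(i)}\big),$$
and so $g^*\in[0,h]^d$.

Let $\mu_\pi\in\mathbb R^d$ hold the expected discounted counts of the triples $(i,o,b)$ under $\pi$. Put $x_\pi=(1,-\mu_\pi)$ and $\theta^*=(V^*(\rho),g^*)$. Summing the last display along a trajectory gives $V_\pi(\rho)=\langle x_\pi,\theta^*\rangle$. Define
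$$\Theta=\Big\{(v,g)\in[0,h]^{1+d}:\ \min_bg(i,o,b)=0\text{ for all }i,o\Big\}.$$

Let $K$ be the round limit chosen below, and let $\eta=\kappa/\sqrt{128K}$. Round $k$ has four steps.

1. Choose $\theta_k=(v_k,g_k)\in\Theta$ with the largest $v_k$, subject to $|\langle\hat x_j,\theta_k\rangle-\hat v_j|\le\eta$ for all $j<k$. This is a mixed-integer linear program with $d$ binary variables.
2. Let $\pi_k$ be a stationary decentralized policy that selects zeros of $g_k$.
3. Use truncated episodes to compute empirical averages with $|\hat v_k-V_{\pi_k}(\rho)|\le\eta/2$ and $h\|\hat x_k-x_{\pi_k}\|_1\le\eta/2$.
4. If $\hat v_k\ge v_k-\kappa/2$, return $\pi_k$.

By Hoeffding's inequality, polynomially many queries give the accuracy in step 3 in all $K$ rounds with probability at least $1-\delta$. We work on this event. Then $\theta^*$ is always feasible, so $v_k\ge V^*(\rho)$. A returned policy is therefore $\kappa$-optimal.

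Suppose round $k\le K$ does not return, and let $e=\theta_k-\theta^*$. The policy $\pi_k$ uses only zeros of $g_k$, so $\langle\hat x_k,\theta_k\rangle=v_k$. Hence
$$\langle\hat x_k,e\rangle\ge\kappa/2-\eta\ge\kappa/4,\qquad|\langle\hat x_j,e\rangle|\le2\eta\quad(j<k).$$
Let $M_k=\nu I+\sum_{j<k}\hat x_j\hat x_j^\top$, where $\nu=\kappa^2/(32(d+1)h^2)$. Then $e^\top M_ke\le\kappa^2/16$. Cauchy–Schwarz gives $\hat x_k^\top M_k^{-1}\hat x_k\ge1$, and so $\det M_{k+1}\ge2\det M_k$.

Since $\|\hat x_j\|\le2mh$, a run of $K$ rounds without returning would imply
$$2^K\le\big(1+4Km^2h^2/\nu\big)^{d+1}.$$
This is false for a suitable $K=O(d\log(2dh/\kappa))$. ∎

### C.3 Proof of Theorem 4

A state is a string of binary actions. It determines a vector $z$, which is initially zero.

Round 0 has $n$ steps. At step $j$, action $\beta$ subtracts the unit vector of $(j,\beta)$ from $z$. Each of the rounds $1,\dots,K$ has one step per block, and begins by computing $u=\Pi z$. If $u$ is revealing, the round leaves $z$ unchanged. Otherwise, at the step for block $J$, the action selects one of the two largest coordinates of $u$ in $J$, and $\lambda_J(u)$ is subtracted from that coordinate of $z$. A step with $\lambda_J(u)=0$ has no effect.

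The only reward is paid at the last step. It is Bernoulli with mean $1+\sigma\langle z,y\rangle$, evaluated at the final $z$.

After round 0, $\|\Pi z\|\le\sqrt n$. By (2), each non-revealing round multiplies $\|\Pi z\|$ by at most $1-c^2/2$. Such a round moves $z$ by $\Lambda(u)\le\|u\|$. Thus, at all times,
$$\|z\|\le\sqrt n\,(1+2/c^2)\le R.$$
Since $z\le0$ entrywise, the mean reward lies in $[1/2,1]$.

No action increases $\langle z,y\rangle$, and at every state some action leaves it unchanged. Consequently,
$$V^*(s)=1+\sigma\langle z(s),y\rangle,\qquad Q^*(s,a)=1+\sigma\langle z(sa),y\rangle,$$
where $sa$ is $s$ with $a$ appended. Both functions are linear in features of the form $(1,z/R)$, with weight vector $(1,\sigma Ry)$. The features do not depend on $y$. They are computable in polynomial time, because each round increases bit lengths by only a polynomial additive amount.

Choose $K=\Theta(N)$ with $(1-c^2/2)^K\le2^{-N}/4$. Then $d=\Theta(N)$ and $H=\Theta(N^2)$.

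It remains to simulate the last step. If some round on the queried path was revealing, we decode a good assignment and stop. Otherwise,
$$\sigma|\langle z,y-y^0\rangle|=\sigma|\langle\Pi z,y\rangle|\le2^{-N}/4,$$
and we draw the reward with mean $1+\sigma\langle z,y^0\rangle$, clipped to $[0,1]$. For an algorithm that makes at most $2^N$ queries, the total error in total variation is at most $1/4$.

The complement of the first $n$ actions of a $\kappa_0$-optimal sequence is within distance $\kappa_0/\sigma$ of $x^*$. As in Appendix C.1, it is a good assignment. The reduction thus finds a good assignment for a satisfiable formula with probability at least $1/4$, with polynomial overhead per step. Since $\min\{d,\sqrt H\}=\Theta(N)$, the theorem follows. ∎

### C.4 Proof of Theorem 5

Set
$$T=\lceil h\log(3h/\kappa)\rceil,\qquad p=\frac{\kappa}{12dTh},\qquad\eta=\frac{p}{2mT}.$$
Optimize estimates each conditional mean to within $\eta$, using fresh episodes and truncating returns at a sufficient length. There are at most $dT$ restarts, and every stored policy reaches its observation with probability at least $p$. Hoeffding's inequality and a union bound show that polynomially many queries make all estimates accurate with probability at least $1-\delta$. We work on this event.

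**Assumption 1 holds.** A greedy rule for an additive $Q_\pi$ can be chosen decentralized. Prepending it to $\pi$ gives a decentralized policy whose action-value function is the Bellman optimality update of $Q_\pi$. Repeating this produces additive functions that converge to $Q^*$. The additive functions form a finite-dimensional space, so $Q^*$ is additive. Let $q_i$ be its utilities.

Call a pair $(i,o)$ *relevant* if $q_i(o,\cdot)$ is not constant. Fix an optimal stationary decentralized policy $\pi^*$ that uses the default action at all pairs that are not relevant.

**Probabilities of relevant observations are additive.** Let $(i,o)$ be relevant, with $q_i(o,b)\ne q_i(o,b')$. Fix times $k<t$ and any decentralized rules for the times strictly between them. Extend these rules in two ways that differ only at $(t,i,o)$, where one plays $b$ and the other plays $b'$. After time $t$, both follow $\pi^*$. Their action-value functions at time $k$ differ by
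$$\gamma^{t-k}\big(q_i(o,b)-q_i(o,b')\big)\Pr\big(o_i(s_t)=o\mid s_k=s,\ a_k=a\big).$$
By Assumption 2, this probability is an additive function of $(s,a)$.

**Accuracy of Optimize.** Let the objective be the return or the indicator of a relevant observation, and let $\hat\pi$ be the output. Let $G_k(s,a)$ be the expected objective from time $k$ onwards when $a$ is played at $s$ and $\hat\pi$ is followed afterwards. For an indicator at time $t$, only times $k<t$ matter. In both cases $G_k$ is additive.

The difference in $G_k$ between two actions of one agent therefore depends only on that agent's observation. In particular, it does not depend on which policy reached the observation. At each triple of $\mathcal K$, the selected action is thus within $2\eta$ of the best one. For every $\pi\in\mathcal P_{\mathcal K}$ and every state $s$,
$$G_k(s,\pi_k(s))-G_k(s,\hat\pi_k(s))\le2m\eta.$$
Summing along a trajectory of $\pi$ shows that the expected objective of $\hat\pi$ is within $2mT\eta=p$ of the best in $\mathcal P_{\mathcal K}$.

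**The final policy.** When line 6 is reached, every policy tested in the last pass reached its target with probability below $3p$. So every policy in $\mathcal P_{\mathcal K}$ reaches any given relevant triple outside $\mathcal K$, with $t<T$, with probability below $4p$.

Let $\pi'\in\mathcal P_{\mathcal K}$ agree with $\pi^*$ on $\mathcal K$. The two policies act identically until time $T$ or until a relevant triple outside $\mathcal K$ is reached. Hence
$$V^*(\rho)-V_{\pi'}(\rho)\le4pdTh+\gamma^Th\le2\kappa/3 .$$
The returned policy loses at most a further $p\le\kappa/3$. ∎

### C.5 Proof of Theorem 6

Let $a^*\in\{0,1\}^m$ be hidden, and put $\omega(a)=\mathrm{dist}(a,a^*)/m-1/2$. Call $a$ *typical* if $|\omega(a)|\le\gamma\tau/4$.

States are finite sequences of joint actions, and $\rho$ is the empty sequence. Playing $a$ at $s$ leads to $sa$. Set $\mu(\rho)=1$ and define
$$\big(\mu(sa),\ r(s,a)\big)=\begin{cases}\big(1-2\mu(s)\omega(a)/\gamma,\ \ \tfrac12\big)&\text{if $a$ is typical},\\[2pt] \big(1,\ \ \tfrac12-\mu(s)\omega(a)/2\big)&\text{otherwise.}\end{cases}$$
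By induction, $|\mu(s)-1|\le\tau$ at every state. In particular $0\le\mu(s)\le2$, so the rewards lie in $[0,1]$.

Let $V(s)=h(1/2+\gamma/4)+\mu(s)/4$. In both cases, substitution gives
$$r(s,a)+\gamma V(sa)=V(s)-\frac{\mu(s)}{2m}\sum_{i=1}^m\mathbb 1\{a^{(i)}\ne a^{*(i)}\}.$$
The maximum of the right-hand side over $a$ is $V(s)$. Since $V$ is bounded, it equals $V^*$, and the right-hand side is $Q^*$. Assumption 3 therefore holds with affine mixing functions of slope $\mu(s)$.

Draw $a^*$ uniformly at random. Consider a planner that makes at most $K$ queries, and run it with every reward replaced by $1/2$. Its queried actions and its output are then independent of $a^*$. By Hoeffding's inequality, each of them fails to be typical with probability at most $2\exp(-\gamma^2\tau^2m/8)$.

If all of them are typical, this run coincides with the true run. Its output $a$ then has $\mathrm{dist}(a,a^*)>m/4$, so $V^*(\rho)-Q^*(\rho,a)>1/8$. Soundness therefore requires
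$$2(K+1)\exp(-\gamma^2\tau^2m/8)\ge1/2,$$
which is the stated bound. ∎
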